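# Bounded variation in TGV regularization with smoothing operators: a Korn inequality for vector fields and counterexamples for tensors of order three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization with the total generalized variation (TGV) is well-posed in spaces of bounded deformation, in which the full derivative need not be a measure. We study whether this defect occurs for regularized solutions. If the solution has a locally Lipschitz subgradient, the vector field in its differentiation cascade is shown to have locally bounded variation, for every order of TGV and every dimension $d\ge2$. This covers Tikhonov regularization with arbitrary data whenever the adjoint of the forward operator maps into locally Lipschitz functions. The proof rests on a Korn inequality in $L^1$ for vector fields whose mollified strain converges strictly at a quadratic rate. Planar examples show that this rate is optimal, and that the Lipschitz condition is optimal for vector-valued solutions. In the plane, solutions of tensor order three and higher can fail to have locally bounded variation even for $C^\infty$ subgradients. For Lipschitz subgradients, tensor order two remains open.

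**Mathematics subject classification:** 49N60, 26B30, 65J20, 35A23.

**Keywords:** Total generalized variation, bounded deformation, Korn inequality, Ornstein's non-inequality, strict convergence, linear ill-posed problems.

## 1 Introduction

The subject of this paper is the regularity of solutions of the Tikhonov problem

$$\min_{u\in L^p(\Omega,\mathrm{Sym}^l)}\ \frac1q\|Ku-f\|_Y^q+\mathrm{TGV}_\alpha^{k,l}(u).\tag{1.1}$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain, $1\le p\le d/(d-1)$, $1\le q<\infty$, and $K$ is a bounded linear map into a normed space $Y$. The regularizer was introduced in [7]. Bredies and Holler [6] proved that (1.1) is well-posed for all orders $k$ and $l$, and that

$$\mathrm{TGV}_\alpha^{k,l}(u)=\min_{w_0=u,\ w_k=0}\ \sum_{i=1}^k\alpha_{k-i}\|\mathcal Ew_{i-1}-w_i\|_{\mathcal M},\tag{1.2}$$

where $\mathcal E$ is the symmetrized derivative and $w_i$ ranges over $\mathrm{BD}(\Omega,\mathrm{Sym}^{l+i})$.

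For tensor order at least one, BD is strictly larger than BV, by Ornstein's non-inequality [17, 9]. For vector fields, BV is not even dense in the BD norm [16]. The existence theory therefore does not give the chain rule or the coarea formula for the components of a reconstructed vector or tensor field. The difficulty also affects scalar images: in his study of the jumps of $\mathrm{TGV}^2$ solutions, Valkonen [19] had to assume that $w_1\in\mathrm{BV}_{\rm loc}$. We ask whether fields outside BV really occur in (1.1) and (1.2).

The answer depends on the tensor order. Our first result is a Korn inequality in $L^1$. Let a vector field $v$ and a symmetric matrix field $W$ have bounded deformation and support in a ball of radius $R$. With $\mu=\mathcal Ev-W$, and with $S_t$ denoting mollification at scale $t$,

$$\|Dv\|_{\mathcal M}\le C_d\Big(\|\mu\|_{\mathcal M}+R\|\mathcal EW\|_{\mathcal M}+R^2\sup_{t>0}\frac{\|\mu\|_{\mathcal M}-\|S_t\mu\|_1}{t^2}\Big).\tag{1.3}$$

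The last term measures the speed of strict convergence, the mode of convergence examined in [6, Section 5].

Second, let $K^*$ map into locally Lipschitz fields, as it does for deblurring with a Lipschitz kernel or for finitely many Fourier samples. Then for all data, all weights and every solution $u$ of (1.1):

- if $l=1$ and $k\ge1$, then $u\in\mathrm{BV}_{\rm loc}(\Omega,\mathbb R^d)$;
- if $l=0$ and $k\ge2$, then $w_1\in\mathrm{BV}_{\rm loc}(\Omega,\mathbb R^d)$ for every minimizer in (1.2).

Third, we construct counterexamples for $d=2$ and all $k$ and $\alpha$. For $l\in\{1,2\}$, bounded variation can fail under every modulus of continuity weaker than Lipschitz. For $l\ge3$, it can fail although $K$ is injective and $K^*$ maps into $C^\infty$. For Lipschitz subgradients we do not settle tensor order two. The positive results are interior results, and they do not cover denoising of discontinuous data, which is the setting of [19].

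Earlier results on full gradients of BD minimizers rely on quantified strict convexity. Gmeineder and Kristensen [13], Gmeineder [12], and Beck, Eitler and Gmeineder [3] obtain Sobolev regularity for $C^2$ integrands that degenerate at most like the area integrand; in [3] the minimizer is assumed locally bounded. The functionals in (1.2) are one-homogeneous and their minimizers can jump, so no such gain is available here. For general BD fields, the approximate gradient lies in weak $L^1$ [1], and Caroccia [8] proved that its integrability characterizes BV. The estimates in [2] give Sobolev regularity when the direction of $\mathcal Ev$ stays in a suitable cone that excludes jumps. In (1.3) every direction is allowed, and $W$ need not have bounded variation.

Several ideas come from other work. The test fields in Section 4 extend a device from the stress regularity theory of Seregin and of Bensoussan and Frehse [11, 4] to the whole cascade. Transport of the rotation along characteristics is classical in slip-line theory [14], and we combine it with a div–curl inequality. Riesz products were applied to Ornstein's non-inequality in [15].

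Section 2 fixes notation. Section 3 derives (1.3) from a planar estimate, whose proof is given in Appendix A. Section 4 treats regularized solutions, Section 5 contains the counterexamples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Symmetric tensor fields and TGV

The space $\mathrm{Sym}^n$ of symmetric $n$-tensors on $\mathbb R^d$ carries the Frobenius scalar product. We identify $w\in\mathrm{Sym}^n$ with the polynomial $\xi\mapsto w(\xi,\dots,\xi)$ and multiply tensors as polynomials. Distinct monomials are then orthogonal, and $\mathcal E=\xi\cdot\nabla_x$ obeys the product rule. Its formal adjoint is $-\operatorname{div}$. The full derivative is denoted by $D$, and $B_r$ is the open ball of radius $r$ about the origin.

The space $\mathrm{BD}(\Omega,\mathrm{Sym}^n)$ consists of the integrable fields $w$ for which $\mathcal Ew$ is a finite measure. For positive weights $\alpha_0,\dots,\alpha_{k-1}$,

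$$\mathrm{TGV}^{k,l}_\alpha(u)=\sup\Big\{\int_\Omega u\cdot\operatorname{div}^k\varphi\ \Big|\ \varphi\in C_c^k(\Omega,\mathrm{Sym}^{k+l}),\ \|\operatorname{div}^i\varphi\|_\infty\le\alpha_i\text{ for }0\le i<k\Big\}.\tag{2.1}$$

**Theorem 2.1** ([5]; [6, Theorem 3.5, Propositions 3.11 and 3.14]).

1. *$\mathrm{BD}(\Omega,\mathrm{Sym}^n)$ embeds continuously into $L^{d/(d-1)}$.*
2. *For $u\in\mathrm{BD}(\Omega,\mathrm{Sym}^l)$, formula (1.2) holds and the minimum is attained. Each minimizer, called an optimal cascade, satisfies $\|w_i\|_{\rm BD}\le C\|\mathcal Eu\|_{\mathcal M}$ for $i\ge1$.*
3. *If $P$ is a continuous projection of $L^{d/(d-1)}$ onto the finite-dimensional polynomial space $\ker\mathcal E^k$, then $\|u-Pu\|_{d/(d-1)}\le C\,\mathrm{TGV}^{k,l}_\alpha(u)$.*

Subgradients are taken with respect to $L^{d/(d-1)}$. Since (2.1) is a support function, $g\in\partial\mathrm{TGV}^{k,l}_\alpha(u)$ holds exactly when $g$ is an $L^d$ limit of admissible fields $\operatorname{div}^k\varphi$ and $\langle g,u\rangle=\mathrm{TGV}^{k,l}_\alpha(u)$.

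### 2.2 Mollification

Let $\varrho(x)=c\exp(-1/(1-|x|^2))$ on $B_1$ be the standard mollifier, $\varrho_t=t^{-d}\varrho(\cdot/t)$, and $S_tw=\varrho_t*w$. We have $|D\varrho|\le C_\delta\varrho^{1-\delta}$ for each $0<\delta<1$. As $\varrho$ is radial, the Newtonian potential $\Gamma_t$ of $\varrho_t-\delta_0$ satisfies

$$S_tw-w=\Gamma_t*\Delta w,\qquad\operatorname{supp}\Gamma_t\subset\overline{B_t},\qquad\|D\Gamma_t\|_1\le Ct.\tag{2.2}$$

**Lemma 2.2.**

1. *Every compactly supported vector field $v\in\mathrm{BD}(\mathbb R^d)$ satisfies $\|v-S_tv\|_1\le Ct\|\mathcal Ev\|_{\mathcal M}$.*
2. *Let $d=2$, $n\in\{1,2\}$, $W\in C_c^\infty(B_1,\mathrm{Sym}^n)$ and $0<t\le\frac12$. Then $\|W\|_2\le C\|\mathcal EW\|_1$ and*
$$\|W-S_tW\|_1+t\|DS_tW\|_1\le Ct\log(1/t)\,\|\mathcal EW\|_1.$$

*Proof.* The first statement follows from (2.2) and $\Delta v=2\operatorname{div}\mathcal Ev-\nabla\operatorname{tr}\mathcal Ev$.

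The symbol of $\mathcal E$ is injective, so $W=\Phi*\mathcal EW$ with a kernel $\Phi$ that is homogeneous of degree $-1$ and smooth away from $0$. This bounds $\|W\|_1$, and hence $\|W\|_2$ by Theorem 2.1. The last estimate follows from $\|\Phi(\cdot+h)-\Phi\|_{L^1(B_3)}\le Ct\log(1/t)$ for $|h|\le t$. ∎

## 3 A Korn inequality in $L^1$

The central step is an estimate for smooth planar fields.

**Theorem 3.1.** *Let $d=2$, $v\in C_c^\infty(B_1,\mathbb R^2)$ and $W\in C_c^\infty(B_1,\mathrm{Sym}^2)$. Suppose that*
$$\mathcal Ev=\lambda\sigma+W$$
*with $\lambda$ and $\sigma$ smooth on $\mathbb R^2$, $\lambda>0$ and $|\sigma|\le1$. For $j\ge0$, let $a_j:\mathbb R^2\to\mathrm{Sym}^2$ satisfy $|a_j|\le1$ and $\operatorname{Lip}a_j\le L2^j$. Then*
$$\|Dv\|_1\le C(L)\Big(\|\mathcal EW\|_1+\int_{B_2}\lambda\Big(1+|D\sigma|+\sum_{j\ge0}2^{7j/4}|\sigma-a_j|^2\Big)dx\Big).$$

*Proof.* See Appendix A. ∎

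For a finite tensor-valued measure $\mu$ and $s>0$, put

$$\Lambda_s(\mu)=\sup_{t\ge s}\ t^{-2}\big(\|\mu\|_{\mathcal M}-\|S_t\mu\|_1\big).$$

**Theorem 3.2.** *Let $v\in\mathrm{BD}(\mathbb R^d,\mathbb R^d)$ and $W\in\mathrm{BD}(\mathbb R^d,\mathrm{Sym}^2)$ be supported in a ball of radius $R$, and let $\mu=\mathcal Ev-W$. Then, for $0<s<R$,*
$$\|DS_sv\|_1\le C_d\big(\|\mu\|_{\mathcal M}+R\|\mathcal EW\|_{\mathcal M}+R^2\Lambda_s(\mu)\big).\tag{3.1}$$
*In particular, (1.3) holds, and $v\in\mathrm{BV}$ whenever its right-hand side is finite.*

*Proof.* By translation, scaling and homogeneity, we may assume that the ball is $B_{1/2}$ and that $\|\mu\|_{\mathcal M}+\|\mathcal EW\|_{\mathcal M}+\Lambda_s(\mu)\le1$. Write $\mu=\nu|\mu|$ and set

$$\lambda=S_s|\mu|+s^2,\qquad\sigma=S_s\mu/\lambda.$$

Then $\mathcal ES_sv=\lambda\sigma+S_sW$. We verify the bounds needed for Theorem 3.1.

*The derivative of $\sigma$.* We have
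$$\lambda\,\partial_i\sigma(x)=\int\partial_i\varrho_s(x-y)\,(\nu(y)-\sigma(x))\,d|\mu|(y)\tag{3.2}$$
and
$$\int\varrho_s(x-y)|\nu(y)-\sigma(x)|^2\,d|\mu|(y)\le\lambda(1-|\sigma|^2)\le2(\lambda-|S_s\mu|).$$
The integral of the last expression over $B_3$ is at most $Cs^2$. Since $\int|D\varrho_s|^2/\varrho_s\le Cs^{-2}$, the Cauchy–Schwarz inequality gives $\int_{B_3}\lambda|D\sigma|\le C$.

Hölder's inequality in (3.2) also gives $\lambda|D\sigma|\le Cs^{-1-d\delta}\lambda^{1-\delta}$. Taking $\delta=1/(15(d+2))$ and using $\lambda\ge s^2$, we obtain $\operatorname{Lip}\sigma\le Cs^{-16/15}$.

*Approximation of $\sigma$.* For each $0<t\le1$ we construct a field $a$ with
$$|a|\le1,\qquad\operatorname{Lip}a\le C/t,\qquad\int_{B_3}\lambda|\sigma-a|^2\le Ct^{15/8}.\tag{3.3}$$
If $t\ge s$, choose a measurable unit field $b$ with $b\cdot S_{4t}\mu=|S_{4t}\mu|$, and let $a=S_tb$. Jensen's inequality yields
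$$\lambda|\sigma-a|^2(x)\le s^2+\int\varrho_s(x-y)|\nu(y)-a(x)|^2\,d|\mu|(y).$$
For $|x-y|\le t$, it also yields
$$|\nu(y)-a(x)|^2\le C\int\varrho_{4t}(y-z)|\nu(y)-b(z)|^2\,dz.$$
The $|\mu|$-integral of the right-hand side equals $2C(\|\mu\|_{\mathcal M}-\|S_{4t}\mu\|_1)$. Thus (3.3) holds, even with the bound $Ct^2$. If $s^{16/15}\le t<s$, use the field just constructed for the scale $s$. If $t<s^{16/15}$, take $a=\sigma$.

*Slicing.* Let $a_j$ be the field for $t=2^{-j}$. We have shown that
$$\int_{B_3}\lambda\Big(1+|D\sigma|+\sum_j2^{7j/4}|\sigma-a_j|^2\Big)\le C.$$
Fix two coordinate directions. On each plane parallel to them, apply Theorem 3.1 to the corresponding components of $S_sv$, $S_sW$, $\sigma$ and $a_j$. This is possible because the planar symmetrized derivatives of these components are components of the $d$-dimensional ones. Integrating over the planes and summing over the pairs of directions gives (3.1). Letting $s\to0$ gives (1.3). ∎

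## 4 Bounded variation of regularized solutions

### 4.1 The rate of strict convergence

A Lipschitz subgradient controls the quantity in (1.3) simultaneously at all levels of the cascade. Write $\Delta_hw=w(\cdot+h)-w$.

**Proposition 4.1.** *Let $k\ge1$, $l\ge0$ and $g\in\partial\mathrm{TGV}^{k,l}_\alpha(u)$. Let $(w_i)$ be an optimal cascade and $\mu_i=\mathcal Ew_{i-1}-w_i$. Let $\zeta=\eta^2$ with $\eta\in C_c^\infty(\Omega,[0,1])$, and assume that $g$ is $L$-Lipschitz on a neighbourhood of $\operatorname{supp}\eta$. Then there is a constant $C$ such that, for all $r>0$,*
$$\sum_{i=1}^k\alpha_{k-i}\big(\|\zeta\mu_i\|_{\mathcal M}-\|S_r(\zeta\mu_i)\|_1\big)\le Cr^2+2Lr\sup_{|h|\le r}\|\Delta_h(\zeta u)\|_1.\tag{4.1}$$

*Proof.* It suffices to consider small $r$. Given $0<\varepsilon\le1$, choose $\varphi$ admissible in (2.1) with $\|\operatorname{div}^k\varphi-g\|_d\le\varepsilon$. Put $z_i=(-1)^i\operatorname{div}^{k-i}\varphi$. Then $z_{i-1}=-\operatorname{div}z_i$ and $|z_i|\le\alpha_{k-i}$ for $1\le i\le k$. No constant below depends on $\varepsilon$.

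With $\mu_i=\nu_i|\mu_i|$, integration by parts gives
$$\sum_i\int(\alpha_{k-i}-z_i\cdot\nu_i)\,d|\mu_i|=\langle g-z_0,u\rangle\le C\varepsilon.\tag{4.2}$$
Define
$$N(h)=\sum_i\int\zeta(x)\big(\alpha_{k-i}-z_i(x+h)\cdot\nu_i(x)\big)\,d|\mu_i|(x),\qquad N_r=\sup_{|h|\le r}N(h).$$
Testing $S_r(\zeta\mu_i)$ with $z_i$ shows that $N_r$ bounds the left-hand side of (4.1). Moreover,
$$\sum_i\int\zeta\,|z_i(\cdot+h)-\alpha_{k-i}\nu_i|^2\,d|\mu_i|\le CN(h).\tag{4.3}$$

Fix $|h|\le r$. Let $\iota=h\cdot\nabla_\xi$, $\partial_h=h\cdot\nabla_x$ and $Aw=\int_0^1w(\cdot+\theta h)\,d\theta$. Then
$$\Delta_h=A\partial_h,\qquad\iota\mathcal E-\mathcal E\iota=\partial_h,\qquad\iota^2\mathcal E-\mathcal E\iota^2=2\partial_h\iota.$$
Consequently, the fields $\psi_i=\zeta\Delta_hw_i+(\mathcal E\zeta)A\iota w_i$ satisfy
$$\mathcal E\psi_{i-1}-\psi_i=\zeta\Delta_h\mu_i+(\mathcal E\zeta)A\iota\mu_i+(\mathcal E^2\zeta)A\iota w_{i-1}.$$
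Pair this identity with $\Delta_hz_i$ and sum over $i$. The left-hand side telescopes, so the three resulting sums satisfy
$$I_1+I_2+I_3=\langle\Delta_hz_0,\psi_0\rangle\le Lr\|\Delta_h(\zeta u)\|_1+Cr^2+C\varepsilon.$$

For the first sum, (4.2) gives
$$I_1=\sum_i\int\big[\zeta(x-h)(z_i(x)-z_i(x-h))+\zeta(x)(z_i(x)-z_i(x+h))\big]\cdot\nu_i\,d|\mu_i|\ge N(h)-C\varepsilon.$$

For the second, we use $|\mathcal E\zeta(x-\theta h)|\le C(\eta(x)+r)$ and (4.3):
$$|I_2|\le Cr\sum_i\int_0^1\!\!\int(\eta+r)\,|z_i(x+(1-\theta)h)-z_i(x-\theta h)|\,d|\mu_i|\,d\theta\le Cr\sqrt{N_r}+Cr^2.$$

In the third, we move the difference off $z_i$. With $A'w=(A^2w)(\cdot-h)$, this gives
$$I_3=-\frac12\sum_i\big\langle z_i,(\mathcal E^2\zeta)A'(\iota^2\mathcal Ew_{i-1}-\mathcal E\iota^2w_{i-1})\big\rangle+O(r^2).$$
The terms containing $\iota^2\mathcal Ew_{i-1}$ are $O(r^2)$. So are the others, after integration by parts using $\operatorname{div}z_i=-z_{i-1}$. Here $z_0$ is bounded in $L^d$ and $w_0\in L^{d/(d-1)}$.

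Taking the supremum over $h$, we arrive at
$$N_r\le Cr\sqrt{N_r}+Cr^2+Lr\sup_{|h|\le r}\|\Delta_h(\zeta u)\|_1+C\varepsilon.$$
Young's inequality and $\varepsilon\to0$ finish the proof. ∎

### 4.2 Regularity of the vector fields

**Theorem 4.2.** *Let $l\in\{0,1\}$, $k\ge1$ and $k+l\ge2$. Suppose that $\mathrm{TGV}^{k,l}_\alpha$ has a locally Lipschitz subgradient $g$ at $u$. Then, for every optimal cascade, the vector field $w_{1-l}$ belongs to $\mathrm{BV}_{\rm loc}(\Omega,\mathbb R^d)$.*

*Proof.* Fix an open ball compactly contained in $\Omega$, and let $L$ be the Lipschitz constant of $g$ on it. Let $\zeta=\eta^2$ be supported in a smaller concentric ball of radius $R$, with $\zeta=1$ near the centre. Set
$$v=\zeta w_{1-l},\qquad\mu=\zeta\mu_{2-l},\qquad W=\zeta w_{2-l}+(\mathcal E\zeta)w_{1-l}.$$
Then $\mathcal Ev=\mu+W$ and $W\in\mathrm{BD}(\mathbb R^d,\mathrm{Sym}^2)$.

If $l=0$, then $\zeta u\in\mathrm{BV}$. The right-hand side of (4.1) is therefore $O(r^2)$, and Theorem 3.2 applies.

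If $l=1$, let $X_s=\|DS_sv\|_1$, which is finite. For $r\ge s$ and $|h|\le r$, Lemma 2.2 gives $\|\Delta_hv\|_1\le r(X_s+C)$. By (4.1) and (3.1),
$$X_s\le C+2C_dR^2L\,\alpha_{k-1}^{-1}X_s,$$
where $C$ is independent of $s$. For small $R$ the last term can be absorbed. Hence $X_s$ is bounded as $s\to0$, and $v\in\mathrm{BV}$. ∎

For fixed $\Omega$, $k$ and $\alpha$, the proof bounds the local BV norms in terms of $\|u\|_{\rm BD}$, $\|g\|_d$ and the local Lipschitz constants of $g$.

**Corollary 4.3.** *Let $k,l$ be as in Theorem 4.2, and let $K^*y$ be locally Lipschitz for each $y\in Y^*$.*

1. *The conclusion of Theorem 4.2 holds for every $f\in Y$ and every solution of (1.1).*
2. *Let $Y$ be a Hilbert space, $q=2$, and $K^*y^\dagger\in\partial\mathrm{TGV}^{k,l}_\alpha(u^\dagger)$ for some $y^\dagger\in Y$. Let $u^n$ solve (1.1) with weights $\beta_n\alpha$ and data $f^n$, where $\|f^n-Ku^\dagger\|_Y\le C\beta_n$. If $(u^n)$ is bounded in BD, then the vector fields $w^n_{1-l}$ of any optimal cascades are bounded in $\mathrm{BV}_{\rm loc}$.*

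*Proof.* The data term is convex and continuous, so optimality gives $K^*y\in\partial\mathrm{TGV}^{k,l}_\alpha(u)$ for some $y\in Y^*$. This proves the first part.

In the second part we can take $y^n=(f^n-Ku^n)/\beta_n$. Monotonicity of the subdifferential gives $\langle y^n-y^\dagger,Ku^n-Ku^\dagger\rangle\ge0$, whence $\|y^n-y^\dagger\|\le C+\|y^\dagger\|$. By the closed graph theorem, the fields $K^*y^n$ have uniformly bounded local Lipschitz constants. ∎

Under these hypotheses, the weak* convergence in BD obtained in [6, Theorem 4.8] improves, for $l=1$, to weak* convergence in $\mathrm{BV}_{\rm loc}$.

## 5 Counterexamples

In this section $d=2$. Fix a concave increasing function $\varpi$ with $\varpi(0+)=0$ and $\varpi(t)/t\to\infty$ as $t\to0$. Let $C^\varpi$ be the space of bounded fields whose modulus of continuity is $O(\varpi)$.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $k,l\ge1$, and let $\alpha$ be any positive weight vector. There are a continuous, compactly supported field*
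$$u\in\mathrm{BD}(\Omega,\mathrm{Sym}^l)\setminus\mathrm{BV}_{\rm loc}(\Omega,\mathrm{Sym}^l)$$
*and a subgradient $g\in\partial\mathrm{TGV}^{k,l}_\alpha(u)$ such that $g\in C^\varpi$ if $l\le2$, and $g\in C_c^\infty(\Omega,\mathrm{Sym}^l)$ if $l\ge3$.*

### 5.1 Inserting a wave

Write $\operatorname{dir}e=e/|e|$, and let $\sigma_0=\xi_1^a\xi_2^b$ with $a,b\ge1$ and $a+b=l+1$. The next lemma makes the size of the strain oscillate while hardly changing its direction. A repeated factor of $\sigma_0$ allows the change to be small in any prescribed $C^N$ norm.

**Lemma 5.2.** *Let $Q'\Subset Q$ be open axis-parallel rectangles and $N\ge2$. Let $\lambda\in C^\infty(\overline Q)$ and $0<c<\min\lambda$. For large $m$ there are $\varphi_m\in C_c^\infty(Q,\mathrm{Sym}^l)$ with $\|\varphi_m\|_\infty\to0$ and*
$$\varphi_m=\frac cm\sin(mx_2)\,\xi_1^a\xi_2^{b-1}\quad\text{on }Q',$$
*such that $\lambda\sigma_0+\mathcal E\varphi_m$ vanishes nowhere. Its direction $\sigma_m$ tends uniformly to $\operatorname{dir}\sigma_0$, and*

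1. *$\operatorname{div}\sigma_m\to0$ in $C^\varpi$ if $b=1$;*
2. *$\sigma_m\to\operatorname{dir}\sigma_0$ in $C^N$ if $b\ge2$.*

*The same holds with the two coordinates interchanged.*

*Proof.* Choose $\eta\in C_c^\infty(Q,[0,1])$ with $\eta=1$ on $Q'$.

If $b=1$, take $\varphi_m=\frac cm\eta\sin(mx_2)\xi_1^a$. Then $\sigma_m=\operatorname{dir}(\sigma_0+q_m\xi_1^{a+1})$, where
$$q_m=\frac{(c/m)\,\partial_1\eta\,\sin(mx_2)}{\lambda+c\eta\cos(mx_2)+(c/m)\,\partial_2\eta\,\sin(mx_2)}.$$
The coefficient of $\sigma_0$ in $\sigma_m$ is a smooth function of $q_m^2$. The coefficient of $\xi_1^{a+1}$ enters the divergence only through its $x_1$-derivative. Hence $\operatorname{div}\sigma_m$ is $O(1/m)$ and uniformly Lipschitz, which implies convergence to zero in $C^\varpi$.

If $b\ge2$, we take $\varphi_m=\xi_1^a\xi_2^{b-2}\psi$ with a vector field $\psi$. It suffices to arrange that $\lambda\xi_2^2+\mathcal E\psi$ is a positive multiple of a field which tends to $\xi_2^2$ in $C^N$. Put
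$$n=N+1,\qquad p=n(N+2n+4),\qquad\chi=\eta^p,\qquad Y=\frac{m^{-2}\,\mathcal E^2\chi}{\chi+m^{-n}}.$$
From $|D^j\chi|\le C\chi^{1-j/p}$ for $j\le p$, we get $\|Y\|_{C^{N+2n+2}}\le C/m$. The field
$$\psi'=cm^{-2}\big(\cos(mx_2)\nabla\chi-\chi\nabla\cos(mx_2)\big)$$
satisfies
$$\mathcal E\psi'=c\cos(mx_2)\big(\chi\xi_2^2+m^{-2}\mathcal E^2\chi\big)=c\chi\cos(mx_2)(\xi_2^2+Y)+cm^{-n}\cos(mx_2)Y.$$

It remains to give the background strain the direction $\xi_2^2+Y$ as well. For a symmetric matrix field $G$, define the vector field $y=\mathcal IG$ by
$$y_1=\int G_{11}\,dx_1,\qquad y_2=\int(2G_{12}-\partial_2y_1)\,dx_1,$$
where the integrals start from a vertical line through $Q'$. Then $\mathcal E\mathcal IG-G$ is a multiple of $\xi_2^2$. For scalar $\phi$, define $\mathcal K\phi$ by
$$\mathcal E\mathcal I(\phi Y)=\phi Y+(\mathcal K\phi)\xi_2^2.$$
We have $\|\mathcal K\phi\|_{C^j}\le Cm^{-1}\|\phi\|_{C^{j+2}}$ for $j\le N+2n$. Set $\lambda'=\sum_{j=0}^{n-1}\mathcal K^j\lambda$ and $\psi''=\mathcal I(\lambda'Y)$. Then $\psi''$ vanishes on $Q'$ and is $O(1/m)$ in $C^{N+1}$.

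Let $\psi=\psi'+\tilde\chi\psi''$, where $\tilde\chi\in C_c^\infty(Q)$ equals one near $\operatorname{supp}\chi$. Outside $\operatorname{supp}\chi$, the field $\mathcal E\psi$ is $O(1/m)$ in $C^N$. Near $\operatorname{supp}\chi$,
$$\lambda\xi_2^2+\mathcal E\psi=\big(\lambda'+c\chi\cos(mx_2)\big)(\xi_2^2+Y)+(\mathcal K^n\lambda)\xi_2^2+cm^{-n}\cos(mx_2)Y.$$
The first scalar factor is bounded below by a positive constant, and its $j$-th derivatives are $O(m^j)$ for $j\le N$. After division by this factor, the last two terms are $O(m^{N-n})$ in $C^N$. ∎

### 5.2 The construction

*Proof of Theorem 5.1.* Take $(a,b)=(1,l)$ if $l\le2$, and $(a,b)=(2,l-1)$ if $l\ge3$.

*The initial field.* The Lipschitz field $y(x)=(1-|x|^2)_+x$ has strain $(1-|x|^2)I-2x\otimes x$ in $B_1$. This matrix vanishes nowhere on $\overline{B_1}$ and equals $\xi_1\xi_2$ at the point $(\frac12,-\frac12)$. By a small $C^1$ perturbation near that point, we make $y$ affine with strain $\xi_1\xi_2$ on an open set $U$, keeping its strain nonzero on $\overline{B_1}$.

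Let $v=\xi_1^{a-1}\xi_2^{b-1}y$, so that $\mathcal Ev=\sigma_0$ on $U$. Extending $\operatorname{dir}\mathcal Ev$ beyond $\overline{B_1}$ and cutting off gives $\sigma\in C_c^\infty(B_2,\mathrm{Sym}^{l+1})$ with
$$|\sigma|\le1,\qquad\sigma\cdot\mathcal Ev=|\mathcal Ev|.\tag{5.1}$$
Adding $\varphi_m$ to $v$ and replacing $\sigma$ by $\sigma_m$ on $Q$, as in Lemma 5.2, preserves (5.1).

*A martingale.* Let $\theta_1,\theta_2,\dots$ be independent uniform angles and $\lambda_j=\prod_{i=1}^j(1+\frac12\cos\theta_i)$. For finite $I\subset\mathbb N$, put $A_I=\sum_{j\in I}(\lambda_j-\lambda_{j-1})$. We claim that
$$\sup_I\mathbb E|A_I|=\infty.\tag{5.2}$$
Otherwise, Khintchine's inequality would make the square function of $(\lambda_j)$ integrable. By Davis' inequality [10], $\sup_j\lambda_j$ would then be integrable. This is impossible, since $\mathbb E\lambda_j=1$ while $\lambda_j\to0$ almost surely by the law of large numbers.

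*Realization of the martingale.* Fix a rectangle $R\Subset U$ and a finite set $I$. Let $A$ denote the total change, made by the following steps, in the $x_2$-derivative of the coefficient of $\xi_1^a\xi_2^{b-1}$ in $v$.

Before step $j$, we have $\mathcal Ev=\lambda\sigma_0$ with smooth $\lambda>0$ on finitely many rectangles that cover all but an arbitrarily small part of $R$. Subdivide them until $\lambda$ and $A$ are nearly constant on each piece $Q$. Apply Lemma 5.2 on $Q$, with $Q'$ almost all of $Q$ and $c$ half the value of $\lambda$ at its centre. Use the direction $x_2$ if $j\in I$, and $x_1$ otherwise.

On $Q'$, this adds a cosine of amplitude $c$ to $\lambda$. It adds the same function to $A$ if $j\in I$, and leaves $A$ unchanged otherwise. By induction, after $j$ steps the distribution of $(\lambda,A)$ on the retained rectangles can be made arbitrarily close, in the weak sense, to the law of $(\lambda_j,A_{I\cap[1,j]})$.

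By (5.2), finitely many applications of the lemma therefore produce $\int_R|Dv|\ge1$. The changes are supported in $R$. By choosing the frequencies large, we make them arbitrarily small in the norms specified in the lemma.

*The limit.* Carry this out in disjoint rectangles $R_1,R_2,\dots\Subset U$, with changes of size at most $2^{-j}$ in $R_j$, and with $N=j+1$. The fields $v$ and $\sigma$ converge uniformly. The fields $g_0=-\operatorname{div}\sigma$ converge in $C^\varpi$, and in every $C^N$ if $l\ge3$. By (5.1) and lower semicontinuity, the limits satisfy
$$\|\mathcal Ev\|_{\mathcal M}\le\langle g_0,v\rangle<\infty,\qquad|\sigma|\le1.\tag{5.3}$$
Since $\sum_j\int_{R_j}|Dv|=\infty$, the limit $v$ is not in $\mathrm{BV}_{\rm loc}$.

*Passage to TGV.* Fix $x_0\in\Omega$ and, for small $\rho$, put $u(x)=\rho\,v((x-x_0)/\rho)$ and $\tilde\sigma(x)=\sigma((x-x_0)/\rho)$.

If $k\ge2$, add to $\tilde\sigma$ a smooth field of size $O(\rho^2)$, supported in a fixed disc in $\Omega$ away from $x_0$, so that $\tilde\sigma$ annihilates $\ker\mathcal E^{k-1}$. This is possible because the kernel is a finite-dimensional space of polynomials. Then $|\tilde\sigma|\le1$ and $\|\tilde\sigma\|_2\le C\rho$. For small $\rho$, Theorem 2.1 gives
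$$\alpha_{k-1}\langle\tilde\sigma,w\rangle\le\mathrm{TGV}^{k-1,l+1}_{(\alpha_0,\dots,\alpha_{k-2})}(w)\quad\text{for all }w\in\mathrm{BD}(\Omega,\mathrm{Sym}^{l+1}).$$

For every $k\ge1$, set $g=-\alpha_{k-1}\operatorname{div}\tilde\sigma$. By (1.2), $\langle g,u'\rangle\le\mathrm{TGV}^{k,l}_\alpha(u')$ for all $u'$. By (5.3),
$$\mathrm{TGV}^{k,l}_\alpha(u)\le\alpha_{k-1}\|\mathcal Eu\|_{\mathcal M}\le\langle g,u\rangle.$$
Thus $g$ is a subgradient at $u$. ∎

**Remark 5.3.** These fields solve Tikhonov problems. Let $K_0$ be Gaussian convolution of the zero extension, with values in $L^2(\mathbb R^2,\mathrm{Sym}^l)$. Put $Ku'=(\langle g,u'\rangle,K_0u')$ and $f=Ku+(1,0)$. Then $K$ is injective and $K^*(f-Ku)=g$, so $u$ is the unique solution of (1.1) with $p=q=2$. The range of $K^*$ lies in $C^\varpi$, and in $C^\infty$ if $l\ge3$.

**Remark 5.4.** The field $v$ in (5.3) satisfies
$$\|\mathcal Ev\|_{\mathcal M}-\|S_t\mathcal Ev\|_1\le\langle g_0,v-S_tv\rangle.$$
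For $l=1$, the right-hand side is at most $C\|D\Gamma_t*g_0\|_\infty\le Ct\varpi(t)$, by (2.2) and the formula for $\Delta v$ in Lemma 2.2. Hence $t^2$ cannot be replaced by $t\varpi(t)$ in (1.3). For $l\ge3$, the right-hand side is $O(t^2)$ because $g_0$ is smooth. Hence the analogue of (1.3) fails for these orders, even with $W=0$.

## 6 Conclusions

When the adjoint of the forward operator maps into locally Lipschitz fields, the vector fields selected by TGV have locally bounded variation, although only their symmetrized derivative is penalized. The mechanism is quantitative strict convergence, and its critical rate is quadratic. From tensor order three on, the strain can have two different repeated linear factors. In the plane this permits localized oscillations in two directions, so the spaces of bounded deformation used in [6] cannot be replaced by BV even for smoothing operators.

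The remaining order is two, which is the one relevant for diffusion tensor imaging. A cubic cannot have two different repeated factors, so our smooth counterexample does not apply. On the other hand, the proof of Theorem 3.1 uses that the rotation of a planar vector field is a single scalar. Regularity up to the boundary is also not addressed here.

## A Proof of Theorem 3.1

By homogeneity, assume that the expression in parentheses in the theorem equals one. Lemma 2.2 then gives $\|\mathcal Ev\|_1+\|v\|_2+\|W\|_2\le C$.

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and write $Dv=\mathcal Ev+\omega J$. Derivatives of scalars are row vectors, and $\operatorname{div}G=\sum_ie_i^T\partial_iG$ for matrix fields. The columns of $\omega I+J\mathcal Ev$ are rotated gradients, so
$$\operatorname{div}(\omega I+\lambda J\sigma)=-\operatorname{div}(JW).\tag{A.1}$$
In particular, $\omega=T\mathcal Ev$, where $T=-\Delta^{-1}\operatorname{div}\operatorname{div}(J\,\cdot)$ is of weak type $(1,1)$ [18]. By (2.2), the kernel of $(I-S_t)T$ is supported in $\overline{B_t}$.

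We shall prove that, for some $\beta>0$ and all $M\ge M_0(L)$,
$$|\{|\omega|>4M,\ \lambda<M\}|\le CM^{-1-\beta}.\tag{A.2}$$
Summing over dyadic $M$ then bounds the integral of $|\omega|$ over $\{|\omega|>8\lambda\}$. The integral over the complement is at most $8\int_{B_1}\lambda$, so the theorem follows.

Set
$$\kappa=M^{-\gamma},\qquad t_0=M^{-1/10},\qquad t_{n+1}=t_n^{5/4},\qquad\varepsilon_n=t_n^{1/20},$$
where the absolute constant $0<\gamma<10^{-3}$ is fixed at the end. The symbol $C_\kappa$ denotes a bound $C\kappa^{-p}$ with an absolute exponent $p$ that does not depend on $\gamma$. Let $b_n=a_j$, where $t_n/2<2^{-j}\le t_n$. Then
$$\operatorname{Lip}b_n\le C/t_n,\qquad\int_{B_2}\lambda|\sigma-b_n|^2\le t_n^{7/4}.\tag{A.3}$$

### A.1 Almost semidefinite strains

Let $A$ be a positive or negative definite matrix whose eigenvalues have moduli in $[\kappa,2]$. Suppose that $\mathcal Ey=\phi A+G$ for some $y\in C_c^\infty(\mathbb R^2,\mathbb R^2)$ and a scalar $\phi$. Then the rotation of $y$ equals $T_AG$, where $T_A$ is linear with weak $(1,1)$ norm and $L^2$ norm at most $C\kappa^{-1/2}$.

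For $A=\pm I$, this follows from the Beurling transform, which recovers $\partial_zy$ from the trace-free strain $\partial_{\bar z}y$. For $A=\pm P^{-2}$ with $P$ positive definite, apply that case to $Py(P\,\cdot)$. This replaces $G$ by $PGP$ and multiplies the rotation by $\det P$. The bound follows from $|P|^2/\det P\le C\kappa^{-1/2}$.

Cover $\mathcal D=\{x\in B_1\mid\det b_0(x)>-3\kappa^2\}$ by the squares $Q$ of a grid of side $\kappa t_0$ that meet it. For each such square there is a matrix $A_Q$ as above with $|b_0-A_Q|\le C\kappa$ on the doubled square. Let $\phi_Q$ be a cutoff between $Q$ and its double. Then
$$\mathcal E(\phi_Qv)=\phi_Q\lambda A_Q+\phi_Q\lambda(\sigma-A_Q)+\big(\phi_QW+(\mathcal E\phi_Q)v\big).$$
Apply the weak type bound to the second term and the $L^2$ bound to the third. Summing over $Q$ and using (A.3), we obtain
$$|\{|\omega|>M\}\cap\mathcal D|\le\frac{C\kappa^{1/2}}M+\frac{C_\kappa t_0^{7/8}}M+\frac{C_\kappa}{t_0^2M^2}.\tag{A.4}$$

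### A.2 Characteristic projections

Outside $\mathcal D$ we shall construct a matrix field with small divergence that detects large values of $\omega$. For symmetric $\tau$ with $|\tau|\le2$, define
$$c(\tau)=\max\big(\kappa,\sqrt{(-\det\tau)_+}\big),\qquad\Pi_\pm(\tau)=\frac12\Big(I\pm\frac{J\tau}{c(\tau)}\Big),\qquad\ell_\pm(\tau)[V]=\frac{3\operatorname{tr}(VJ\Pi_\pm\Pi_\pm^T)}{|\Pi_\pm|^2}.$$
These maps and their Lipschitz constants are bounded by $C_\kappa$. More precisely, $\operatorname{Lip}\Pi_\pm\le C\kappa^{-3}$. We always have $\Pi_++\Pi_-=I$.

If $\det\tau<-\kappa^2$, then $\Pi_\pm$ are complementary rank-one projections, because $(J\tau)^2=-(\det\tau)I$. In this case every smooth symmetric field $V$ satisfies
$$-\operatorname{div}(JV)\,\Pi_\pm(\tau)=\sum_i\ell_\pm(\tau)[\partial_iV]\,e_i^T\Pi_\pm(\tau)+O(C_\kappa|\mathcal EV|).\tag{A.5}$$
To see this, rotate the coordinates so that the projection has range $\mathbb Re_1$. Then $\ell_\pm[V]=3V_{12}$, and
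$$-\operatorname{div}(JV)e_1=\partial_1V_{12}-\partial_2V_{11}=3\partial_1V_{12}-3(\mathcal EV)_{112}.$$

Put $r_\pm=\omega\pm\lambda c(\sigma)$, so that $\omega I+\lambda J\sigma=\sum_\pm r_\pm\Pi_\pm(\sigma)$. Multiply (A.1) from the right by $\Pi_\pm(\sigma)$. Wherever $\det\sigma<-\kappa^2$, this gives the transport relations
$$Dr_\pm\,\Pi_\pm(\sigma)=\sum_i\ell_\pm(\sigma)[\partial_iW]\,e_i^T\Pi_\pm(\sigma)+O\big(C_\kappa(|\mathcal EW|+\lambda|D\sigma|)\big).\tag{A.6}$$

### A.3 Compensating the derivative of $W$

There is no $L^1$ bound for $DW$, so we cancel its contribution to (A.6) one scale at a time. Let
$$\mathcal H=\{x\in B_2\mid\det b_0(x)<-2\kappa^2\}.$$
Set $\tau_0=b_0$, and let $\tau_n-\tau_{n-1}$ be the projection of $b_n-b_{n-1}$ onto the closed ball of radius $\varepsilon_n$. For large $M$ we have $\sum_{n\ge1}\varepsilon_n\le\kappa^4$. Hence $|\tau_n|\le2$, $\operatorname{Lip}\tau_n\le C/t_n$, and $\det\tau_n\le-\frac32\kappa^2$ on $\mathcal H$.

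Put $W_n=S_{t_{n+1}}W$, $V_n=W_{n+1}-W_n$ and
$$H=|DW_0|+\sum_{n\ge0}\big(|V_n|/t_n+\varepsilon_{n+1}|DV_n|\big).$$
By Lemma 2.2,
$$\sum_{j\ge n}\|V_j\|_1\le Ct_n^{6/5},\qquad\|H\|_1\le C\log M.\tag{A.7}$$

Choose a smooth $h:\mathbb R\to[0,1]$ with $h(s)=0$ for $|s|\le2M$, $h(s)=1$ for $|s|\ge3M$, and $|h'|\le2/M$. For $x\in\mathcal H$, define matrices
$$F_0(x,s)=h(s)I,\qquad F_{n+1}(x,s)=\sum_\pm\Pi_\pm(\tau_n)\,F_n(x,s-d_n^\pm),\qquad d_n^\pm=\ell_\pm(\tau_n)[V_n].$$
Each $F_n$ is a finite sum of terms $P(x)h(s-d(x))$ with Lipschitz $P$ and $d$, so the chain rule applies below. Finally, let
$$\mathcal R_\pm[\tau,F,V]=\sum_ie_i^T\Pi_\pm(\tau)\big(\partial_{x_i}F+\ell_\pm(\tau)[\partial_iV]\,\partial_sF\big).$$

**Lemma A.1.** *For almost every $x\in\mathcal H$, all $s$, and all $0\le n\le N$,*
$$|F_n|+M|\partial_sF_n|\le C_\kappa,\qquad|F_N-F_n|\le\frac{C_\kappa}M\sum_{j\ge n}|V_j|,$$
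$$|D_xF_n|\le\frac{C_\kappa}M\sum_{j<n}\Big(|DV_j|+\frac{|V_j|}{t_j}\Big),\qquad|\mathcal R_\pm[\tau_n,F_n,W_n]|\le\frac{C_\kappa}MH.$$

*Proof.* Fix $x$. The map $\mathcal T_n\Phi=\sum_\pm\Pi_\pm(\tau_n)\Phi(\cdot-d_n^\pm)$ is an isometry for the norm
$$\|\Phi\|_{(n)}=\sum_\pm\sup_s|\Pi_\pm(\tau_n)\Phi(s)|.$$
These norms satisfy
$$\sup|\Phi|\le\|\Phi\|_{(n)}\le C_\kappa\sup|\Phi|,\qquad\|\Phi\|_{(n+1)}\le(1+C\kappa^{-3}\varepsilon_{n+1})\|\Phi\|_{(n)}.$$
All products $\mathcal T_n\cdots\mathcal T_j$ are therefore bounded by $C_\kappa$ in the supremum norm. They commute with $\partial_s$, which proves the first estimate. The second follows by summing $|F_{j+1}-F_j|\le C_\kappa|V_j|/M$.

Differentiating the recursion and using $D\Pi_+=-D\Pi_-$, we get
$$\partial_{x_i}F_{n+1}=\sum_\pm\Pi_\pm(\tau_n)\big(\partial_{x_i}F_n-\ell_\pm(\tau_n)[\partial_iV_n]\,\partial_sF_n\big)(x,s-d_n^\pm)+O\Big(\frac{C_\kappa|V_n|}{Mt_n}\Big).$$
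Together with the bound on the products of the $\mathcal T_j$, this proves the third estimate. Since $W_{n+1}-V_n=W_n$, it also gives
$$\mathcal R_\pm[\tau_n,F_{n+1},W_{n+1}](x,s)=\mathcal R_\pm[\tau_n,F_n,W_n](x,s-d_n^\pm)+O\Big(\frac{C_\kappa|V_n|}{Mt_n}\Big).$$
Replacing $\tau_n$ by $\tau_{n+1}$ on the left costs at most
$$C_\kappa\varepsilon_{n+1}\big(|D_xF_{n+1}|+|DW_{n+1}|/M\big).$$
The initial residual is at most $C_\kappa|DW_0|/M$. Summing the errors, with $\sum_{n\ge j}\varepsilon_{n+1}\le2\varepsilon_{j+1}$, proves the last estimate. ∎

### A.4 Gluing

Relation (A.6) is unavailable where $\sigma$ leaves the indefinite range. We cover those points by sets on which the rotation is mollified. For $n\ge1$, put
$$\phi_n=\min\Big(1,\Big(\frac{2|b_n-b_{n-1}|}{\varepsilon_n}-1\Big)_+\Big),\qquad\chi_n=\prod_{j=1}^n(1-\phi_j),\qquad\psi_n=\phi_n\chi_{n-1},$$
with $\chi_0=1$. Then $\chi_N+\sum_{n=1}^N\psi_n=1$ and $\operatorname{Lip}\psi_n\le Ct_n^{-21/20}$.

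Every point of $B_2$ within distance $t_{n+1}$ of $\operatorname{supp}\phi_n$ belongs to $Z_n=\{x\in B_2\mid|b_n-b_{n-1}|\ge\varepsilon_n/4\}$. By (A.3),
$$\int_{Z_n}\lambda\le C\varepsilon_n^{-2}t_{n-1}^{7/4}=Ct_n^{13/10}.\tag{A.8}$$

With $\omega_n=S_{t_{n+1}}\omega$, define on $\mathcal H$
$$G^N=\sum_\pm\Pi_\pm(\sigma)F_N(x,r_\pm),\qquad G_n=F_n(x,\omega_n),$$
$$G=\chi_NG^N+\sum_{n=1}^N\psi_nG_n,\qquad G^*=\sum_\pm h(r_\pm)\Pi_\pm(b_0).$$

**Lemma A.2.** *For sufficiently large $N$,*
$$|G|\le C_\kappa,\qquad\int_{\mathcal H}|G-G^*|\le\frac{C_\kappa t_0^{7/8}}M,\qquad\int_{\mathcal H}|\operatorname{div}G|\le\frac{C_\kappa\log M}M.$$

*Proof.* The first bound follows from Lemma A.1. That lemma also gives, for $n\le N$,
$$|G_n-G^N|\le\frac{C_\kappa}M\Big(\min(M,|\omega-\omega_n|)+\lambda+\sum_{j\ge n}|V_j|\Big).$$
On $\operatorname{supp}\phi_n$, the support property of the kernel yields
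$$\omega-\omega_n=T(I-S_{t_{n+1}})(1_{Z_n}\lambda\sigma)+T(W-W_n).$$
By (A.8) and Lemma 2.2, the right-hand side has weak $L^1$ norm at most $p_n=Ct_n^{5/4}\log(1/t_n)$. Its truncation at height $M$ has integral at most $Cp_n(1+\log(M/p_n))$ over $B_2$. Since $M\le t_n^{-10}$, we conclude that
$$\int_{\mathcal H\cap\operatorname{supp}\phi_n}|G_n-G^N|\le\frac{C_\kappa t_n^{6/5}}M.\tag{A.9}$$
Furthermore, $|h(r_+)-h(r_-)|\le4\lambda/M$, so
$$|G^N-G^*|\le\frac{C_\kappa}M\Big(\sum_{j\ge0}|V_j|+\lambda|\sigma-b_0|\Big).$$
The second bound now follows from (A.3), (A.7) and (A.9).

For the third, write
$$\operatorname{div}G=\sum_nD\psi_n\,(G_n-G^N)+\sum_n\psi_n\operatorname{div}G_n+\chi_N\operatorname{div}G^N.$$
By (A.9), the first sum has $L^1$ norm at most $C_\kappa M^{-1}\sum_nt_n^{3/20}$.

For the second sum, mollify (A.1) and apply (A.5) with $\tau=\tau_n$ and $V=W_n$. Together with Lemma A.1, this gives
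$$|\operatorname{div}G_n|\le\frac{C_\kappa}M\big(H+S_{t_{n+1}}|\mathcal EW|+|DS_{t_{n+1}}(\lambda\sigma)|\big).$$
The contribution of $H$ is controlled by (A.7). The other two contributions satisfy
$$\sum_n\int\psi_nS_{t_{n+1}}|\mathcal EW|\le\int|\mathcal EW|\sum_n\big(\psi_n+t_{n+1}\operatorname{Lip}\psi_n\big)\le C$$
and, by (A.8),
$$\sum_n\int\psi_n|DS_{t_{n+1}}(\lambda\sigma)|\le C\sum_nt_{n+1}^{-1}\int_{Z_n}\lambda\le C\sum_nt_n^{1/20}\le C.$$

For the last term we let $N\to\infty$. Since $W$ is smooth, $\sum_j(\|DV_j\|_\infty+\|V_j\|_\infty/t_j)$ is finite. Thus $D_xF_N$ and $\operatorname{div}G^N$ are bounded on $\mathcal H$ uniformly in $N$. These bounds depend on the data and serve only to justify the limit.

If $|b_n(x)-b_{n-1}(x)|\ge\varepsilon_n$ for some $n$, then $\chi_N(x)=0$ for all large $N$. At the other points, $\tau_N=b_N$ for every $N$. By (A.3) and $\lambda>0$, we have $b_N\to\sigma$ almost everywhere in $B_2$. At almost every such point of $\mathcal H$ it follows that $\det\sigma<-\kappa^2$, and (A.6) gives
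$$\operatorname{div}G^N=\sum_\pm\mathcal R_\pm[\sigma,F_N,W](x,r_\pm)+O\Big(\frac{C_\kappa}M\big(|\mathcal EW|+\lambda|D\sigma|\big)\Big).$$
Here the derivatives of the projections contribute $\operatorname{div}(\Pi_+(\sigma))\,(F_N(x,r_+)-F_N(x,r_-))$, which is of the stated size because $|r_+-r_-|\le2\lambda$.

At these points, $\mathcal R_\pm[\sigma,F_N,W]-\mathcal R_\pm[\tau_N,F_N,W_N]\to0$ uniformly in $s$. Lemma A.1 and the reverse Fatou lemma therefore yield
$$\limsup_{N\to\infty}\int_{\mathcal H}\chi_N|\operatorname{div}G^N|\le\frac{C_\kappa}M\int_{B_2}\big(H+|\mathcal EW|+\lambda|D\sigma|\big)\le\frac{C_\kappa\log M}M.\qquad∎$$

### A.5 The determinant estimate

Every compactly supported Lipschitz matrix field $P$ on $\mathbb R^2$ satisfies
$$\Big|\int\det P\Big|\le C\|\operatorname{div}P\|_1\,\|P\|_1^{1/2}\,\|P\|_\infty^{1/2}.\tag{A.10}$$
Indeed, let $P_1,P_2$ be its columns and $q_i=\Delta^{-1}\operatorname{curl}P_i$. The Helmholtz decomposition gives
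$$\int\det P=\int\big(q_1\operatorname{div}P_2-q_2\operatorname{div}P_1\big),$$
and $|q_i|\le C\,|\cdot|^{-1}*|P|\le C\|P\|_1^{1/2}\|P\|_\infty^{1/2}$.

Choose a cutoff $0\le\vartheta\le1$ with compact support in $\mathcal H$, equal to one on $B_1\setminus\mathcal D$, and with $\operatorname{Lip}\vartheta\le C_\kappa/t_0$. The field $G^*$ vanishes unless $|\omega|>M$ or $\lambda>M$. The weak type bound for $\omega$ therefore gives $\int_{\mathcal H}|G^*|\le C_\kappa/M$. By Lemma A.2,
$$\|\vartheta G\|_1\le\frac{C_\kappa}M,\qquad\|\operatorname{div}(\vartheta G)\|_1\le\frac{C_\kappa}{t_0M}.$$

On $\mathcal H$ we have $\det G^*=h(r_+)h(r_-)\ge0$, and this equals one wherever $|\omega|>4M$ and $\lambda<M$. Applying (A.10) to $\vartheta G$, we obtain
$$|\{|\omega|>4M,\ \lambda<M\}\setminus\mathcal D|\le\Big|\int\det(\vartheta G)\Big|+C_\kappa\int_{\mathcal H}|G-G^*|\le C_\kappa\big(M^{-7/5}+M^{-1-7/80}\big).$$

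Together with (A.4), this bounds the left-hand side of (A.2) by
$$CM^{-1-\gamma/2}+CM^{-1-7/80+p\gamma}$$
with an absolute exponent $p$. Choosing $\gamma$ so small that $p\gamma<7/80$ proves (A.2), and hence Theorem 3.1. ∎

## References

[1] L. Ambrosio, A. Coscia and G. Dal Maso. Fine properties of functions with bounded deformation. *Arch. Rational Mech. Anal.*, 139:201–238, 1997.

[2] A. Arroyo-Rabasa, G. De Philippis, J. Hirsch, F. Rindler and A. Skorobogatova. Higher integrability for measures satisfying a PDE constraint. arXiv:2106.03077.

[3] L. Beck, F. Eitler and F. Gmeineder. Gradient integrability for bounded BD-minimizers. arXiv:2412.16131.

[4] A. Bensoussan and J. Frehse. Asymptotic behaviour of Norton–Hoff's law in plasticity theory and $H^1$ regularity. In *Boundary Value Problems for Partial Differential Equations and Applications*. Masson, 1993.

[5] K. Bredies. Symmetric tensor fields of bounded deformation. *Ann. Mat. Pura Appl.*, 192:815–851, 2013.

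[6] K. Bredies and M. Holler. Regularization of linear inverse problems with total generalized variation. SFB-Report 2013-009, Graz, 2013.

[7] K. Bredies, K. Kunisch and T. Pock. Total generalized variation. *SIAM J. Imaging Sci.*, 3:492–526, 2010.

[8] M. Caroccia. From $\mathrm{BV}^{\mathcal A}$ to BV: An endpoint Korn estimate. arXiv:2609.13103.

[9] S. Conti, D. Faraco and F. Maggi. A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. *Arch. Rational Mech. Anal.*, 175:287–300, 2005.

[10] B. Davis. On the integrability of the martingale square function. *Israel J. Math.*, 8:187–190, 1970.

[11] M. Fuchs and G. Seregin. *Variational Methods for Problems from Plasticity Theory and for Generalized Newtonian Fluids*. Lecture Notes in Mathematics 1749. Springer, 2000.

[12] F. Gmeineder. The regularity of minima for the Dirichlet problem on BD. *Arch. Rational Mech. Anal.*, 237:1099–1171, 2020.

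[13] F. Gmeineder and J. Kristensen. Sobolev regularity for convex functionals on BD. *Calc. Var. Partial Differential Equations*, 58:56, 2019.

[14] R. Hill. *The Mathematical Theory of Plasticity*. Clarendon Press, 1950.

[15] K. Kazaniecki and M. Wojciechowski. Ornstein's non-inequalities: Riesz product approach. Preprint, 2014.

[16] P. Lahti and Q.-H. Nguyen. Functions of bounded variation are not dense in the strong BD norm. arXiv:2610.21343.

[17] D. Ornstein. A non-inequality for differential operators in the $L_1$ norm. *Arch. Rational Mech. Anal.*, 11:40–49, 1962.

[18] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[19] T. Valkonen. The jump set under geometric regularisation. Part 2: Higher-order approaches. arXiv:1407.2334.
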